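# On the Coverage Error of Kernel Confidence Intervals for the Odds-Ratio

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study confidence intervals based on the kernel estimate of the odds-ratio of two smooth Bernoulli regression functions, with equidistant design and bandwidth $b=O(n^{-1/3})$. For the uniform kernel, with $N$ design points in the window, we find the exact order of the root mean square coverage error over $T<N\le 2T$. The result holds for every fixed pair of success probabilities in $(0,1)$ and every confidence level. The order is $T^{-1/2}$ if the ratio of the two Bernoulli variances is rational. If the ratio is irrational, with irrationality exponent $\mu$, the exponent of decay has lower limit $\frac12+\frac3{4\mu}$ and upper limit $1-\frac1{4\mu}$. In all cases the error is at least of order $N^{-7/8}$ infinitely often. By contrast, it is $O(1/(nb))$ if the kernel has a continuous nonzero derivative on some interval. Woolf's interval for a $2\times2$ table with equal sample sizes is a special case.

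**Key words:** odds-ratio, Bernoulli regression, kernel estimate, coverage error, lattice points.

Let $Y_j^{(i)}$, $i=1,2$, $j=1,\dots,n$, be independent Bernoulli variables with success probabilities $p_i(t_j)$, where $t_j=(2j-1)/(2n)$. Babilua, Nadaraya et al. [1] estimate the odds-ratio

$$\theta(x)=\frac{p_1(x)(1-p_2(x))}{(1-p_1(x))p_2(x)}$$

by the statistic $\hat\theta_n(x)$ obtained on replacing $p_i(x)$ with

$$\hat p_i=\sum_j w_jY_j^{(i)},\qquad w_j=\frac{K((x-t_j)/b)}{\sum_m K((x-t_m)/b)}.$$

Here $K$ belongs to the class $H(\tau)$ of symmetric probability densities of bounded variation that vanish outside $(-\tau,\tau)$. They prove that $\hat\theta_n(x)$ is asymptotically normal. We ask how fast, for *given* regression functions and a *given* level, the coverage of the resulting confidence intervals approaches its nominal value.

Throughout, $x\in(0,1)$ and $z>0$ are fixed, the regression functions are twice continuously differentiable, $p_i=p_i(x)\in(0,1)$, and

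$$nb\to\infty,\qquad nb^3=O(1).\tag{1}$$

Put $h^2=\sum w_j^2$ and $\sigma^2(u_1,u_2)=\sum_i[u_i(1-u_i)]^{-1}$. We consider any interval

$$L(\hat p_1,\hat p_2,h)\le\log\theta(x)\le L(\hat p_1,\hat p_2,-h),\tag{2}$$

where $L$ is infinitely differentiable near $(p_1,p_2,0)$ and

$$L(u_1,u_2,h)=\log\frac{u_1(1-u_2)}{(1-u_1)u_2}-zh\,\sigma(u_1,u_2)+O(h^2).$$

This covers $\hat\theta_n(1\pm zh\hat\sigma)$, Woolf's interval $\hat\theta_n\exp(\pm zh\hat\sigma)$ [2], and its version with $1/2$ added to each cell. The coverage error $\Delta$ is the probability of (2) minus $2\Phi(z)-1$.

For the uniform kernel $h=N^{-1/2}$, where $N$ is the number of design points in the window. For each $N$ we choose any $n,b$ that give $N$ points, subject to (1), and write $\Delta_N$. By Lemma 1 below, the choice affects $\Delta_N$ only by $O(1/N)$. The behaviour of $\Delta_N$ is governed by the arithmetic of

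$$\alpha=s_1^2/s_2^2,\qquad s_i^2=p_i(1-p_i).$$

Theorem 1 expresses the mean square error through an explicit series over the fractions near $\alpha$. Theorem 2 derives the rates, Theorem 3 treats individual $N$, and Theorem 4 treats kernels with a slope.

For one binomial proportion, the oscillation of order $N^{-1/2}$ was described by Brown, Cai and DasGupta [3]. The closest work is that of Decrouez and Hall [4] on *linear* combinations of lattice means. They bound the error of the one-term Edgeworth expansion by $N^{-1/2-1/(2\mu-2)+\varepsilon}$ when the ratio of spans is close enough to an irrational of exponent $\mu$. Our results show that this exponent is false for the odds-ratio when $\mu<3$, and is not the best when $3<\mu<\infty$. A particular nonlinear statistic is expanded in [5]. Limit laws for related discrepancies, with randomly chosen parameters, are obtained in [6, 7]. Coverage expansions allowing the uniform kernel are given in [8] for random design, and intervals for the local odds-ratio are simulated in [9].

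Our method is modelled on Cramér's mean square theorem for the divisor problem [10]. The additional observation is that the width of the interval puts a multiple of $\sqrt N$ into each phase. This makes the harmonics nearly orthogonal in $N$, whatever $p_1$ and $p_2$ are.

We write $\varphi=\Phi'$, $e(y)=e^{2\pi\mathrm iy}$ and $\psi(y)=y-\lfloor y\rfloor-\frac12$. The average over integers $T<N\le2T$ is denoted by $\langle\cdot\rangle$. Constants in $O$, $\ll$ and $\asymp$ may depend on all the fixed data. The kernel is uniform until Theorem 4. Put

$$v=s_1\sqrt{1+\alpha},\qquad \omega=\frac{s_2}{\sqrt{1+\alpha}},$$

$$a=\frac{4\pi\alpha(p_2-p_1)}{1+\alpha},\qquad c=\frac{\pi z\sqrt\alpha}{1+\alpha}\,[1-2p_1+\alpha(1-2p_2)].$$

The function $(1-2p)/(p(1-p))$ is decreasing and odd about $1/2$, so $c=0$ only if $p_1+p_2=1$. Hence $a\ne0$ and $c\neq0$ whenever $\alpha\ne1$.

Define $f$ near $(p_2,0)$ by $L(f(u,h),u,h)=\log\theta(x)$. At $h=0$ we have

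$$f_u=\frac{f(1-f)}{u(1-u)},\qquad f_h=z\sqrt{f(1-f)(1+f_u)}.$$

Differentiating once more, we find that at $(p_2,0)$

$$f=p_1,\quad f_u=\alpha,\quad f_h=zv,\quad 2\pi\omega^2f_{uu}=a,\quad 2\pi\omega f_{uh}-az\sqrt\alpha=c.\tag{3}$$

Fix a smooth function $0\le\chi\le1$, supported in a small neighbourhood of $p_2$ and equal to $1$ near $p_2$. For each sign, relate $u$ and $t$ by

$$u=p_2+h\omega(t\mp z\sqrt\alpha),\tag{4}$$

and let $t_m^\pm$ correspond to $u=m/N$. Set

$$Z_N^\pm=\frac{h}{\omega}\sum_{m\in\mathbb Z}\chi(m/N)\,\varphi(t_m^\pm)\,\psi\big(Nf(m/N,\pm h)\big).\tag{5}$$

In $Z_N^-$ we use the left-continuous version of $\psi$.

**Lemma 1.** *Let $\gamma_N=O(1)$ be the usual Edgeworth coefficient for skewness and bias, given by (6) below. Define the one-sided errors*

$$\Delta_N^+=P\{L(\hat p_1,\hat p_2,h)\le\log\theta(x)\}-\Phi(z)-\gamma_Nh,$$

$$\Delta_N^-=P\{L(\hat p_1,\hat p_2,-h)<\log\theta(x)\}-\Phi(-z)-\gamma_Nh.$$

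*Then*

$$\Delta_N^\pm=-\frac{\varphi(z)}{v\sqrt N}Z_N^\pm+O(1/N),\qquad \Delta_N=\Delta_N^+-\Delta_N^-+O(1/N).$$

**Proof.** Let $\bar p_i$ be the mean of $p_i(t_j)$ over the window. By symmetry and (1), $\bar p_i-p_i=O(b^2+1/n)=O(1/N)$. By Ehm's inequality [11], the total variation distance between the law of $N\hat p_i$ and $\mathrm{Bin}(N,\bar p_i)$ is at most

$$\frac{\sum(p_i(t_j)-\bar p_i)^2}{(N+1)\bar p_i(1-\bar p_i)}=O(b^2)=O(1/N).$$

So we may take the counts to be binomial. Introduce the even functions

$$g_i(\zeta)=-s_i^{-1}\Big[N(\bar p_i-p_i)+\tfrac16(1-2p_i)(\zeta^2-1)\Big]\varphi(\zeta).$$

Esseen's expansion [12] and Stirling's formula give

$$P\{N\hat p_1\le y\}=\Phi(X)+hg_1(X)-\frac h{s_1}\psi(y)\varphi(X)+O(h^2),\qquad X=\frac{y-Np_1}{s_1\sqrt N},$$

$$P\{N\hat p_2=m\}=\frac h{s_2}\Big[\varphi(\zeta)+hg_2'(\zeta)+O(h^2e^{-\zeta^2/4})\Big],\qquad \zeta=\frac{m-Np_2}{s_2\sqrt N}.$$

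The first formula is uniform in $y$. The second is uniform for $|\zeta|\le\log N$, and other values of $\zeta$ are negligible.

Outside an event of exponentially small probability, the two events in the lemma are $\hat p_1\le f(\hat p_2,h)$ and $\hat p_1<f(\hat p_2,-h)$, and the second implies the first. This proves the formula for $\Delta_N$.

For $y=Nf(m/N,\pm h)$ we have

$$X=\ell_\pm(\zeta)+h\kappa_\pm(\zeta)+O(h^2(1+|\zeta|^3)),\qquad \ell_\pm(\zeta)=\sqrt\alpha\,\zeta\pm z\sqrt{1+\alpha},$$

where $\kappa_\pm(\zeta)=(f_{uu}s_2^2\zeta^2\pm2f_{uh}s_2\zeta+f_{hh})/(2s_1)$. Multiply the two expansions and sum over $m$. The terms without $\psi$ are smooth and rapidly decreasing, so their sums equal the corresponding integrals up to $O(h^2)$. They give $\Phi(\pm z)+\gamma_Nh$, where, after an integration by parts,

$$\gamma_N=\int\big[\varphi(\ell_\pm)\kappa_\pm\varphi(\zeta)+g_1(\ell_\pm)\varphi(\zeta)-\sqrt\alpha\,\varphi(\ell_\pm)g_2(\zeta)\big]d\zeta.\tag{6}$$

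The substitution $\zeta\to-\zeta$ shows that (6) does not depend on the sign.

In the term with $\psi$, replace $\varphi(X)$ by $\varphi(\ell_\pm)$ at a total cost $O(h^2)$. The identities $\varphi(\ell_\pm)\varphi(\zeta)=\varphi(z)\varphi(t_m^\pm)$ and $s_1s_2=v\omega$ complete the proof. ∎

Let $U_k^\pm$ be the sum (5) with $\psi(y)$ replaced by $e(ky)$. For integers $k\ge1$ and $l$ put

$$y_{kl}^\pm=2\pi\omega\sqrt N(\alpha-l/k)\pm c,\qquad r=r_k=k/\sqrt T,\qquad D=D_{kl}=\sqrt T\,|\alpha-l/k|.$$

By (3), (4) and Taylor's formula,

$$N\big(kf(u,\pm h)-lu\big)=\Theta_{kl}^\pm+\frac k{2\pi}\Big(\frac{at^2}2+y_{kl}^\pm t\Big)+k\rho^\pm(t,N).\tag{7}$$

Here $\rho^\pm$ is the third-order remainder and, with a constant $c_0$,

$$\Theta_{kl}^\pm=N(kp_1-lp_2)\pm z\sqrt N\big(vk-\omega\sqrt\alpha(k\alpha-l)\big)+c_0k.$$

Define

$$M_{kl}^\pm=e(\Theta_{kl}^\pm)\int\varphi(t)e^{\mathrm ik(at^2/2+y_{kl}^\pm t)}dt=\frac{e(\Theta_{kl}^\pm)}{\sqrt{1-\mathrm iak}}\exp\Big\{-\frac{k^2(y_{kl}^\pm)^2}{2(1-\mathrm iak)}\Big\}.\tag{8}$$

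For a function $E$ of real $N\in[T,2T]$, let $\|E\|=\sup(|E|+T|E'|)$.

**Lemma 2.** (a) *For fixed $k\geq1$ and $N\to\infty$, $U_k^\pm=M_{k,k\alpha}^\pm+o(1)$ if $k\alpha$ is an integer, and $U_k^\pm=o(1)$ otherwise.*

(b) *Let $a\ne0$, $1\le k\le\sqrt T$ and $T\le N\le2T$. Then*

$$U_k^\pm=k^{-1/2}\sum_lE_{kl}^\pm\, e(\Omega_{kl}^\pm),\qquad M_{kl}^\pm=k^{-1/2}G_{kl}^\pm\, e(\Omega_{kl}^\pm).$$

*Here $\Omega_{kl}^\pm$ is a real polynomial of degree at most two in $\sqrt N$. Its coefficient of $\sqrt N$ is $\pm(zvk+c_1(k\alpha-l))$, with a constant $c_1$. For every fixed $m$, the amplitudes satisfy*

$$\|G\|\ll(1+D)^{-m},\qquad\|E-G\|\ll r(1+D)^{-m},\tag{9}$$

$$e^{-C_1D^2}\ll|G|^2\ll e^{-C_2D^2},\qquad T|G'|\ll(1+D)^2|G|,\tag{10}$$

*with positive constants $C_1,C_2$.*

**Proof.** Poisson summation and (7) give

$$U_k^\pm=\sum_le(\Theta_{kl}^\pm)\int\xi(t)e^{\mathrm ik(at^2/2+y_{kl}^\pm t)}dt,\qquad\xi=\varphi(t)\chi(u)e(k\rho^\pm).$$

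On the support of $\chi(u)$, the functions $\rho^\pm$ and $N\partial_N\rho^\pm$, and each of their $t$-derivatives, are $O(h(1+|t|)^3)$. Hence $\xi-\varphi$ and $N\partial_N\xi$ are $O(kh)$ in every Schwartz seminorm, as long as $kh\le1$.

For fixed $k$, the integrals are values of the Fourier transforms of a bounded family of Schwartz functions, at the points $2\pi\omega\sqrt N(k\alpha-l)$. This proves (a).

For (b), write $y=y_{kl}^\pm$, complete the square, and put $\Omega=\Theta-ky^2/(4\pi a)$. This has the stated form with $c_1=-z\omega\sqrt\alpha-\omega c/a$. The amplitudes $E$ and $G$ are the convolutions of $\xi$ and $\varphi$ with $k^{1/2}e^{\mathrm ikat^2/2}$, evaluated at $-y/a$.

This convolution is the Fourier multiplier $Ce^{-\mathrm is^2/(2ka)}$, with $C$ independent of $k$. It is therefore bounded on the Schwartz space uniformly in $k\ge1$. Since $1+|y|\asymp1+D$ and $T|\partial_Ny|\ll D$, we get (9).

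Finally, (8) gives $G=A_k\exp(-d_ky^2)$, where $|A_k|\asymp1$ and $d_k=-\mathrm ik/(2a(1-\mathrm iak))$. Since $|d_k|\asymp\operatorname{Re}d_k\asymp1$, (10) follows. ∎

**Lemma 3.** *Let $Q\le\sqrt T$ and $\beta_0\in\mathbb R$. For $0<|k|\le Q$, let $F_k(N)$ be a sum of at most two terms $E(N)e(\beta\sqrt N+\beta'N)$, where $\|E\|\le\nu_k$, $|\beta-\beta_0-zvk|\le zv/4$, and $\beta'$ is any real number. Then, uniformly in $\beta_0$ and the $\beta'$,*

$$\Big\langle\Big|\sum_kF_k\Big|^2\Big\rangle=\sum_k\langle|F_k|^2\rangle+O\Big((Q/\sqrt T)^{1/4}\sum_kr_{|k|}^{1/4}\nu_k^2\Big).$$

*In particular, the left side is $O(\sum\nu_k^2)$.*

**Proof.** Van der Corput's estimate [13, Theorem 2.2] states that if $|g''|\asymp\Lambda$ on an interval $I$, then $\sum_{N\in I}e(g(N))\ll|I|\Lambda^{1/2}+\Lambda^{-1/2}$. For the phases in $F_k\overline{F_j}$, $j\ne k$, we have $\Lambda=|k-j|T^{-3/2}$. As $|k-j|\le2\sqrt T$, partial summation gives

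$$|\langle F_k\overline{F_j}\rangle|\ll\nu_k\nu_jT^{-1/4}|k-j|^{-1/2}.$$

It remains to use $2\nu_k\nu_j\le\nu_k^2|k/j|^{1/4}+\nu_j^2|j/k|^{1/4}$ and

$$\sum_{0<|j|\le Q,\ j\ne k}|k-j|^{-1/2}|j|^{-1/4}\ll Q^{1/4}.\qquad∎$$

For $\delta>0$, let $q(\delta)$ be the least denominator of a fraction within $\delta$ of $\alpha$. Let

$$S(\delta)=\sum_{k\ge1}\ \sum_{l:\,|\alpha-l/k|\le\delta}k^{-3}.$$

The irrationality exponent $\mu\in[2,\infty]$ of an irrational $\alpha$ is the supremum of those $\nu$ for which $|\alpha-l/k|\le k^{-\nu}$ has infinitely many solutions. The number $\alpha$ is *badly approximable* if $|\alpha-l/k|\gg k^{-2}$ for all fractions.

**Lemma 4.** *For all $\delta>0$,*

$$S(\delta)\ll q(\delta)^{-3}+\delta/q(\delta)\ll S(2\delta).\tag{11}$$

*If $\alpha$ is irrational, then as $\delta\to0$*

$$\frac{S(\delta)}{\delta^2}\to\infty,\qquad\liminf\frac{\log S(\delta)}{\log\delta}=\frac3\mu,\qquad\limsup\frac{\log S(\delta)}{\log\delta}=2-\frac1\mu.$$

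*Moreover, $S(\delta)\asymp\delta^{3/2}$ as $\delta\to0$ if $\alpha$ is badly approximable, and otherwise $\limsup S(\delta)\delta^{-3/2}=\infty$.*

**Proof.** Write $q=q(\delta)$. At most $1+8\delta X^2$ reduced fractions with denominator in $[X,2X)$ lie within $\delta$ of $\alpha$. Summing over $X=q,2q,4q,\dots$ and over multiples gives the first inequality in (11).

Let $j/q$ be a fraction within $\delta$ of $\alpha$; it is reduced. For each integer $m$ with $|m|\le\delta q^2$ there is a solution of $lq-kj=m$ with $q<k\le2q$. It satisfies $|\alpha-l/k|\le2\delta$. This gives the second inequality.

Now let $\alpha$ be irrational. By Dirichlet's theorem, for $X\geq1$ there is $k\le X$ with $|k\alpha-l|<1/X$, so that $q(1/(kX))\le X$. Here $k\to\infty$ as $X\to\infty$. Taking $X=\varepsilon/\delta$ shows that $\delta q(\delta)\to0$, and hence $S(\delta)/\delta^2\to\infty$.

If $|\alpha-l/k|\gg k^{-\nu}$ for all fractions, then Dirichlet's $k$ satisfies $k\gg X^{1/(\nu-1)}$. Therefore

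$$\delta^{-1/\nu}\ll q(\delta)\ll\delta^{-1+1/\nu}.$$

Conversely, suppose $\varepsilon=|\alpha-l/k|\le k^{-\nu}$. Then $q(\varepsilon)\le\varepsilon^{-1/\nu}$. A fraction within $\varepsilon/2$ of $\alpha$ differs from $l/k$ by a nonzero amount at most $3\varepsilon/2$, so $q(\varepsilon/2)\ge2/(3\varepsilon k)\gg\varepsilon^{-1+1/\nu}$.

Thus $s=\log q(\delta)/\log(1/\delta)$ has lower limit $1/\mu$ and upper limit $1-1/\mu$. The middle expression in (11) is of order $\delta^{\min(3s,1+s)}$, which gives the two limits.

For badly approximable $\alpha$, take $\nu=2$ to get $q(\delta)\asymp\delta^{-1/2}$. For other $\alpha$, $\liminf\sqrt\delta\,q(\delta)=0$. The last assertion now follows from (11). ∎

**Theorem 1.** *Let the kernel be uniform and let (1) hold. Put*

$$W_N^\pm=\sum_{k=1}^\infty\sum_{l\in\mathbb Z}\frac{1}{k^2\sqrt{1+a^2k^2}}\exp\Big\{-\frac{\big(2\pi\omega\sqrt N(k\alpha-l)\pm ck\big)^2}{1+a^2k^2}\Big\}.$$

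*Then for every fixed $p_1,p_2\in(0,1)$ and $z>0$, as $T\to\infty$,*

$$\big\langle N(\Delta_N^\pm)^2\big\rangle\sim\frac{\varphi(z)^2}{2\pi^2v^2}\,\langle W_N^\pm\rangle,\qquad\big\langle N\Delta_N^2\big\rangle\asymp\langle W_N^++W_N^-\rangle.$$

**Proof.** By (8), $W_N^\pm=\sum_{k,l}k^{-2}|M_{kl}^\pm|^2$. Write $W^\pm=\langle W_N^\pm\rangle$. By Lemma 1, it suffices to show that $TW^\pm\to\infty$ and

$$\langle(Z_N^\pm)^2\rangle\sim\frac{W^\pm}{2\pi^2},\qquad\langle(Z_N^+-Z_N^-)^2\rangle\gg W^++W^-.\tag{12}$$

We begin with two preparations. First, by Vaaler's theorem [14], for each integer $Q\geq1$ there are $\lambda_k\in[0,1]$, with $\lambda_k=1+O(k/Q)$, such that

$$\Big|\psi(y)+\sum_{k=1}^Q\lambda_k\frac{\sin2\pi ky}{\pi k}\Big|\le\frac1{2Q+2}\sum_{|k|\le Q}\Big(1-\frac{|k|}{Q+1}\Big)e(ky).$$

By continuity this holds for both versions of $\psi$. The weights in (5) are nonnegative and have bounded sum. Hence, with $0\le\lambda_k'\le k/Q$,

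$$\Big|Z_N^\pm+\frac1\pi\operatorname{Im}\sum_{k=1}^Q\frac{\lambda_k}kU_k^\pm\Big|\le\frac CQ+\operatorname{Re}\sum_{k=1}^Q\frac{\lambda_k'}kU_k^\pm.\tag{13}$$

Second, we check that the two ends of the interval cannot cancel. Note that $\operatorname{Im}(M^+-M^-)=\operatorname{Im}(M^++\overline{M^-})$. With $\vartheta_{kl}=\arg(M_{kl}^+M_{kl}^-)$, put

$$P_{kl}=|M_{kl}^++\overline{M_{kl}^-}|^2=(|M_{kl}^+|-|M_{kl}^-|)^2+2|M_{kl}^+M_{kl}^-|(1+\cos\vartheta_{kl}).\tag{14}$$

The phase $\Theta_{kl}^\pm$ is linear in $(k,l)$, and $y_{kl}^\pm$ depends on $(k,l)$ only through $l/k$. So for $D_{kl}\le1$, formula (8) gives

$$2\vartheta_{kl}-\vartheta_{2k,2l}\equiv\tfrac\pi2\operatorname{sgn}a+O(1/k)\pmod{2\pi}.$$

For large $k$, the two angles therefore cannot both lie within $\pi/8$ of $\pi$. Thus, if $D_{kl}\le1$ and $k\ge k_0$,

$$P_{kl}+P_{2k,2l}\gg\min\big(|M_{kl}^+M_{kl}^-|,\ |M_{2k,2l}^+M_{2k,2l}^-|\big).\tag{15}$$

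*Suppose that $\alpha$ is rational*, with reduced denominator $q$. Since $\sum_l|M_{kl}^\pm|^2=O(1)$, dominated convergence gives

$$W_N^\pm\to W_\infty=\sum_{q\mid k}\frac{\exp\{-c^2k^2/(1+a^2k^2)\}}{k^2\sqrt{1+a^2k^2}}>0.$$

Fix $Q$ and let $T\to\infty$. By Lemmas 2(a) and 3, the right side of (13) has mean square $O(1/Q)+o(1)$. The imaginary part on the left has mean square

$$\frac12\sum_{q\mid k,\ k\le Q}\lambda_k^2k^{-2}|M_{k,k\alpha}^\pm|^2+o(1).$$

Letting $Q\to\infty$ gives the first part of (12).

For $Z_N^+-Z_N^-$, the same formula holds with $\langle P_{k,k\alpha}\rangle$ in place of $|M_{k,k\alpha}^\pm|^2$. Apply (15) to one fixed multiple $k\ge k_0$ of $q$. The sum is then bounded below by a positive constant, independently of large $Q$. This gives the second part.

*Suppose now that $\alpha$ is irrational.* Then $a,c\ne0$, and (10) gives, for some $C_3>0$,

$$S(T^{-1/2})\ll W^\pm\ll\sum_{j\ge1}e^{-C_3j^2}S(jT^{-1/2}).\tag{16}$$

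In particular $TW^\pm\to\infty$ by Lemma 4.

Fix a small $\eta>0$ and take $Q=\lfloor\eta\sqrt T\rfloor$. Constants below do not depend on $\eta$ unless indicated. Call a pair $(k,l)$ with $k\le Q$ *principal* if $D\le r^{-1/24}$.

Choose $\varepsilon_0\in(0,1)$ with $|c_1|\varepsilon_0\le zv/2$. Divide all pairs into classes indexed by $j\in\mathbb Z$, according to

$$(j-\tfrac12)\varepsilon_0\le k\alpha-l<(j+\tfrac12)\varepsilon_0.$$

Each class contains at most one $l$ for each $k$. Lemma 3 applies within a class, with $\beta_0=\pm c_1j\varepsilon_0$ and the terms indexed by $\pm k$.

A principal pair has $|k\alpha-l|=rD\le\eta^{23/24}$, so it lies in class $0$. Put $M_k^\pm=M_{kl}^\pm$ and $P_k=P_{kl}$ if there is a principal pair $(k,l)$. Otherwise put $M_k^\pm=P_k=0$.

We first replace $U_k^\pm$ by $M_k^\pm$. By (9), the $l$-th term of $U_k^\pm-M_k^\pm$ has an amplitude of norm $O(k^{-1/2}r(1+D)^{-4})$. For a nonprincipal pair this uses $(1+D)^{-24}\le r$. Considering separately the cases $e^{-C_1D^2}\ge r$ and $e^{-C_1D^2}<r$, we obtain from (10)

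$$r^2(1+D)^{-4}\ll\eta\langle|G|^2\rangle+r^2\log^{-2}(1/r).$$

Also $\sum_{k\le Q}k^{-3}r_k^2\log^{-2}(1/r_k)\ll1/T$, and $1+D\gg1+|j|$ in class $j$. Hence

$$\sum_{\text{class }j}k^{-3}r^2(1+D)^{-8}\ll(1+|j|)^{-4}(\eta W^\pm+1/T).$$

Apply Lemma 3 in each class, and Minkowski's inequality over the classes. For any constants $|\epsilon_k|\le1$ this gives

$$\Big\langle\Big|\sum_{k\le Q}\frac{\epsilon_k}k(U_k^\pm-M_k^\pm)\Big|^2\Big\rangle\ll\eta W^\pm+1/T.\tag{17}$$

Next consider a principal pair. By (10), $\|G\|\ll(1+D)^2\sup|G|$, and $|G|\ge\frac12\sup|G|$ on an interval of length $\gg T(1+D)^{-2}$. This length is large, since $D\le T^{1/48}$. Therefore

$$\|G\|^2\ll(1+D)^6\langle|G|^2\rangle\ll r^{-1/4}\langle|G|^2\rangle.$$

Apply Lemma 3 with $\beta_0=0$ and $F_{-k}=\overline{F_k}$. For real $|\epsilon_k|\le1$ we get

$$\Big\langle\Big(\operatorname{Im}\sum_{k\le Q}\frac{\epsilon_k}kM_k^\pm\Big)^2\Big\rangle=\frac12\sum_{k\le Q}\frac{\epsilon_k^2}{k^2}\langle|M_k^\pm|^2\rangle+O(\eta^{1/4}W^\pm),\tag{18}$$

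and the same holds for the real part.

By (10), the pairs with $k>\eta Q$ contribute to $W^\pm$ at most

$$C\sum_{k>\eta Q}k^{-3}(1+k/\sqrt T)=O_\eta(1/T).$$

The nonprincipal pairs with $k\le Q$ contribute $O(\sum_{k\le Q} k^{-3}r_k^4)=O(1/T)$. Thus

$$\sum_{k\le\eta Q}k^{-2}\langle|M_k^\pm|^2\rangle=W^\pm+O_\eta(1/T).\tag{19}$$

For $k\le\eta Q$ we have $\lambda_k=1+O(\eta)$ and $\lambda'_k\le\eta$. Combining (13) and (17)–(19), and using $TW^\pm\to\infty$, we find

$$\langle(Z_N^\pm)^2\rangle^{1/2}=\Big(\frac1{\pi\sqrt2}+O(\eta^{1/8})+o(1)\Big)\sqrt{W^\pm}.$$

Letting $\eta\to0$ proves the first part of (12).

The same argument applies to $M_k^++\overline{M_k^-}$, whose two terms have the same coefficient of $\sqrt N$. It gives

$$\langle(Z_N^+-Z_N^-)^2\rangle^{1/2}=\Big(\frac1{2\pi^2}\sum_{k\le Q}\frac{\lambda_k^2}{k^2}\langle P_k\rangle\Big)^{1/2}+\big(O(\eta^{1/8})+o(1)\big)\sqrt{W^++W^-}.\tag{20}$$

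Take a principal pair with $k\le\eta Q$. If $D>1$, then (8) and $c\ne0$ give $\big|\log|M_k^+/M_k^-|\big|\gg1$. By (14), $P_k\gg|M_k^+|^2+|M_k^-|^2$.

If $D\le1$, then $k\ge q(T^{-1/2})\to\infty$, and $(2k,2l)$ is also principal. All four moduli in (15) are of order $k^{-1/2}$. Hence $P_k+P_{2k}\gg|M_k^+|^2+|M_k^-|^2$.

By (19), the sum in (20) is therefore $\gg W^++W^-$, with a constant independent of $\eta$. Taking $\eta$ small proves the second part of (12). ∎

**Theorem 2.** *Under the conditions of Theorem 1, let $R_T=\langle\Delta_N^2\rangle^{1/2}$.*

(a) *If $\alpha$ is rational, then $R_T\asymp T^{-1/2}$.*

(b) *If $\alpha$ is irrational, with irrationality exponent $\mu\in[2,\infty]$, then*

$$\liminf_{T\to\infty}\frac{\log(1/R_T)}{\log T}=\frac12+\frac3{4\mu},\qquad\limsup_{T\to\infty}\frac{\log(1/R_T)}{\log T}=1-\frac1{4\mu}.$$

(c) *If $\alpha$ is badly approximable, then $R_T\asymp T^{-7/8}$. For every other $\alpha$, $\limsup T^{7/8}R_T=\infty$.*

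*In particular, $\limsup N^{7/8}|\Delta_N|>0$ for all $p_1,p_2\in(0,1)$, all $z>0$ and all intervals (2).*

**Proof.** By Theorem 1, $TR_T^2\asymp W^++W^-$. Part (a) follows from $W_N^\pm\to W_\infty>0$.

Let $\alpha$ be irrational. By (11), $S(\delta)\ll1+\delta$, so the terms with $j>\log T$ in (16) are negligible. Thus

$$S(T^{-1/2})\ll TR_T^2\ll S(T^{-1/2}\log T).$$

Lemma 4 now gives (b) and the lower bounds in (c). If $\alpha$ is badly approximable, then $S(\delta)\ll\delta^{3/2}$ for all $\delta>0$, and (16) gives $TR_T^2\ll T^{-3/4}$. ∎

For example, $p_1=1/\sqrt2$ and $p_2=1/2$ give the quadratic irrational $\alpha=2\sqrt2-2$. Then $R_T\asymp T^{-7/8}$ at every level. When $\mu>2$ the two limits in (b) differ, so the error has no single rate of decay.

**Theorem 3.** *Under the conditions of Theorem 1, let $\alpha$ be irrational. Then for every $\varepsilon>0$*

$$|\Delta_N|\ll N^{-1/2-3/(4\mu)+\varepsilon}+N^{-5/6+\varepsilon}.$$

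*If $\mu\ge9/4$, then $\limsup\log|\Delta_N|/\log N=-\frac12-\frac3{4\mu}$.*

**Proof.** Take $T=N$, $Q=\lfloor N^{1/3}\rfloor$ and $\delta=N^{\varepsilon/2-1/2}$, with $\varepsilon$ small. By (9), the pairs with $|\alpha-l/k|>\delta$ contribute $O(1/N)$ to (13). Counting the other pairs as in Lemma 4 gives

$$|Z_N^\pm|\ll\frac1Q+\sum_{k\le Q}\ \sum_{l:\,|\alpha-l/k|\le\delta}k^{-3/2}\ll\frac1Q+q(\delta)^{-3/2}+\delta\sqrt Q.$$

Since $q(\delta)\ge\delta^{-1/\mu+o(1)}$, Lemma 1 gives the bound. For $\mu\ge9/4$ its first term dominates, and Theorem 2(b) supplies the matching lower bound. ∎

For $2\le\mu<9/4$ we do not determine the best exponent valid for all individual $N$. It lies between $\frac56$ and $\frac12+\frac3{4\mu}$.

Finally, a slope in the kernel reduces the error to $O(1/(nb))$. The underlying idea, that unequal weights smooth out Bernoulli sums, is due to Albers, Bickel and van Zwet [15].

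**Theorem 4.** *Let $K\in H(\tau)$ have a continuous nonzero derivative on some interval, and let (1) hold. Then, for every fixed $p_1,p_2\in(0,1)$ and $z>0$, the interval (2) has coverage error $O(1/(nb))$.*

**Proof.** Here $h^2\asymp1/(nb)$. By the symmetry and bounded variation of $K$,

$$\mathbf E\hat p_i=p_i+O(h^2),\qquad\operatorname{Var}\hat p_i=h^2(s_i^2+O(h^2)).$$

Put $K_j=K((x-t_j)/b)$. The characteristic function of $\sum K_jY_j^{(i)}$ at $s$ has modulus at most $\exp\{-C_4\sum\sin^2(sK_j/2)\}$.

Fix a small $s_0>0$ and let $s_0\le|s|\le1/h$. On a closed interval where $K'\ne0$, the numbers $sK_j$ form a monotone sequence of $\asymp h^{-2}$ terms, with steps $\asymp|s|h^2=o(1)$. A fixed proportion of them therefore stays a fixed distance from $2\pi\mathbb Z$. So the modulus is at most $\exp(-C_5h^{-2})$.

For $|s|\le s_0$, use the usual cumulant expansion. Esseen's smoothing inequality [16, Chapter V] then gives, uniformly in $t$,

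$$P\{\hat p_i\le p_i+hs_it\}=\Phi(t)+hg_i(t)+O(h^2),$$

where $g_i/\varphi$ is an even polynomial of degree at most two with bounded coefficients.

To evaluate $P\{\hat p_1\le f(\hat p_2,\pm h)\}$, condition on $\hat p_2$, restricted to a small neighbourhood of $p_2$, and insert the expansion for $\hat p_1$. Since $f$ increases in $u$, the resulting integrand has uniformly bounded variation. Integration by parts therefore allows us to insert the expansion for $\hat p_2$, at a further cost $O(h^2)$.

We obtain the integrals of Lemma 1 without the term in $\psi$, also when the inequality is strict. By (6), the terms of order $h$ agree for the two signs and cancel in the coverage probability. ∎
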